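\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Coherence of the Keyboard Design, with Its Range of Validity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\emph{\textbf{Abstract}}: A dose-finding design is long-memory coherent if an observed toxicity rate above the target rules out escalation and a rate below the target rules out de-escalation. The main theorem of Pan, Lin and Yuan asserts this property for the keyboard design. We give a short proof that compares only two keys. When the target key is centered at the target rate, the proof is a single chain of inequalities. When it is not, the theorem needs a qualification: we exhibit a counterexample with three patients. Under the assumption of the original proof that the target key has a neighbor on each side, we show that the theorem holds whenever the two tolerances are within a factor of 9 of each other, and that it can fail at a factor of 11. For arbitrary tolerances, we prove it for all the data to which the original argument applies. Almost sure convergence of the design follows in a few lines.

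\medskip
\noindent KEY WORDS: Beta distribution; coherence; dose finding; keyboard design.

\section{Introduction}

A phase I trial searches for a dose whose toxicity probability is near a target rate $\phi$, moving up or down after each cohort of patients. Model-assisted designs make these moves from a table computed in advance. They include the Bayesian optimal interval design \cite{BOIN} and the keyboard design \cite{Keyboard}, which has the same decision rule as the mTPI-2 design \cite{mTPI2}. A basic demand on such a rule is that it should not move against the data. Cheung \cite{Cheung} formalized this as coherence with the latest outcome, which the keyboard design does not satisfy \cite{Wages}. Liu and Yuan \cite{BOIN} introduced long-memory coherence, which refers to all outcomes at the current dose.

Pan, Lin and Yuan \cite{PLY} stated three properties of the keyboard design: optimality, long-memory coherence and convergence. Optimality follows directly from the definition, and convergence is given a heuristic argument. The substantial proof is that of coherence, their Theorem 2. It reduces the keyboard to three keys and distinguishes four positions of the observed rate. It then differentiates a difference of posterior probabilities in each tolerance in turn, with separate arguments for $\phi<0.5$ and $\phi\ge0.5$. Lin and Yuan \cite{TITE} state the analogous theorem for a time-to-event version of the design; their proof is in a supplement that we have not seen. We know of no other proof.

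The purpose of this paper is to replace that analysis by a direct comparison of the target key with one neighbor. The tools are the inequality $e^x\ge1+x$ and the standard one-line estimate for a function with one change of sign. We also find that the theorem, read with no restriction on the tolerances, is false. What we prove covers every case treated in \cite{PLY}, and every ratio of tolerances up to nearly the point at which counterexamples appear.

Two ideas are borrowed. Reflecting a density about a point and counting sign changes is the classical method for the mode--median--mean inequality \cite{GM,vanZwet}. The convergence proof follows the argument of Oron, Azriel and Hoff \cite{OAH} for interval designs; see also \cite{ZJ}.

Section \ref{method} defines the design and states the results, Section \ref{example} gives the counterexample, and Section \ref{conclusion} concludes. The whole proof of coherence is in Appendices \ref{lemma} and \ref{coherence}.

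\section{The keyboard design and its coherence}\label{method}

\subsection{The keyboard design}

Fix a target rate $\phi$ and tolerances $\epsilon_1,\epsilon_2>0$. The \emph{target key} and its width are
\[
(a,b)=(\phi-\epsilon_1,\phi+\epsilon_2)\subseteq(0,1),\qquad w=b-a=\epsilon_1+\epsilon_2 .
\]
The \emph{keys} are those intervals $(a+kw,b+kw)$, $k\in\mathbb Z$, that are contained in $(0,1)$. We call the target key \emph{interior} if there is a key on each side of it. The proof in \cite{PLY} assumes this, through its Lemma A.

Suppose that $y$ of the $n\ge1$ patients treated at the current dose have had a toxicity, and put $\hat p=y/n$. Under the uniform prior, the posterior density of the toxicity probability is proportional to
\[
g(p)=p^y(1-p)^{n-y},\qquad 0<p<1,
\]
and we set $g=0$ elsewhere. The \emph{strongest key} is a key of largest posterior probability, with ties broken in any way. The design escalates by one level, stays, or de-escalates by one level according as the strongest key is to the left of, equal to, or to the right of the target key. A move beyond the highest or lowest dose is replaced by staying.

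\subsection{Statistical properties}

Theorem 2 of \cite{PLY} is the assertion
\begin{equation}\label{C}
\hat p>\phi\ \Longrightarrow\ \text{no escalation},\qquad
\hat p<\phi\ \Longrightarrow\ \text{no de-escalation}. \tag{C}
\end{equation}
The decision rule depends on $a$ and $b$, but not on the position of $\phi$ between them. The question is therefore by what margin $\hat p$ must exceed $a$ to exclude escalation.

\medskip
\textbf{Theorem 1 (Coherence).} Let the margin $\eta$ be any one of the following:
\[
\text{(i) } w/2;\qquad \text{(ii) } w/10,\text{ if the target key is interior};\qquad \text{(iii) } 1/n .
\]
The keyboard design does not escalate if $\hat p\ge a+\eta$, and does not de-escalate if $\hat p\le b-\eta$. Consequently, \eqref{C} holds
\begin{itemize}
\item for all data, if $\epsilon_1=\epsilon_2$;
\item for all data, if $1/9\le\epsilon_1/\epsilon_2\le9$ and the target key is interior;
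\item for all $\epsilon_1$ and $\epsilon_2$, if $|y-n\phi|\ge1$ or $\hat p\notin(a,b)$.
\end{itemize}

Appendix \ref{coherence} contains the proof. The three margins are treated independently, and (i) alone suffices for equal tolerances, which is the setting of every design used in \cite{PLY}. The proof of (iii) also shows that the escalation half of \eqref{C}, the half that concerns safety, holds for all tolerances and all data when $\phi\le1/2$.

The last item of the theorem is the range addressed by the original argument. For $\hat p$ between $\phi$ and $b$, Appendix B of \cite{PLY} invokes the integrality of $y$ to reduce to $y=n\phi+1$. This covers $y\ge n\phi+1$, but $y>n\phi$ guarantees that inequality only when $n\phi$ is an integer. The first two items supply the omitted data. Some restriction on the tolerances is needed for this (Section \ref{example}), and the factor 9 cannot be raised to 11 (Appendix \ref{sharp}). For any remaining design, margin (iii) reduces \eqref{C} to a finite check, since no violation is possible once $n\ge1/\min(\epsilon_1,\epsilon_2)$.

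Margin (iii) also yields the convergence statement of \cite{PLY}, whose hypotheses we make explicit.

\medskip
\textbf{Theorem 2 (Convergence).} Let the target key be interior, and let the doses have toxicity probabilities $0<p_1\le\dots\le p_J<1$, at least one of which lies in $(a,b)$. Run the design indefinitely, with independent outcomes, a fixed cohort size and no elimination of doses. Then, almost surely, all but finitely many cohorts receive one and the same dose $d$, and $p_d\in(a,b)$.

\medskip
The proof is in Appendix \ref{convergence}.

\section{Numerical example}\label{example}

Take $\phi=0.335$, $\epsilon_1=0.16$ and $\epsilon_2=0.005$, so that $b=0.34$ and $w=0.165$. The target key is interior. Its left neighbor, the target key itself and its right neighbor are
\[
(0.01,\,0.175),\qquad(0.175,\,0.34),\qquad(0.34,\,0.505).
\]
Suppose that one of three patients has a toxicity. Then $g(p)=p(1-p)^2$ is a monic cubic, so $g(b+t)-g(b-t)=2g'(b)t+2t^3$ for $0<t<w$, with $g'(b)=(1-b)(1-3b)$. Hence
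\[
\int_b^{b+w}g-\int_{a}^{b}g=w^2\Bigl\{g'(b)+\frac{w^2}{2}\Bigr\}=w^2(-0.0132+0.0136125)>0 .
\]
Thus the target key is not the strongest. Escalation is excluded by Theorem 1(i), because $1/3>a+w/2$. The design therefore de-escalates although $\hat p=1/3<\phi$, and \eqref{C} fails. The posterior probabilities of the three keys are $0.1431$, $0.2756$ and $0.2757$ to four decimal places.

\section{Conclusion}\label{conclusion}

The keyboard design is always long-memory coherent about the midpoint of its target key, and one integration by parts shows why. If the target key is interior, the design is coherent about every point in the central 80\% of that key. Closer to an endpoint, the skewness of the posterior can produce an incoherent move, but only when the toxicity count differs from $n\phi$ by less than one. The proof of Theorem 1 never uses that $y$ and $n$ are integers, and it concerns only the data at the current dose. It therefore also governs the direction of movement in the drug-combination designs of \cite{PLY}, and the strongest-key rule with the fractional sample sizes of \cite{TITE}.

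\begin{thebibliography}{99}
\bibitem{BOIN} Liu, S. and Yuan, Y. (2015). Bayesian optimal interval designs for phase I clinical trials. \emph{Journal of the Royal Statistical Society, Series C} \textbf{64}, 507--523.
\bibitem{Keyboard} Yan, F., Mandrekar, S. J. and Yuan, Y. (2017). Keyboard: a novel Bayesian toxicity probability interval design for phase I clinical trials. \emph{Clinical Cancer Research} \textbf{23}, 3994--4003.
\bibitem{mTPI2} Guo, W., Wang, S.-J., Yang, S., Lynn, H. and Ji, Y. (2017). A Bayesian interval dose-finding design addressing Ockham's razor: mTPI-2. \emph{Contemporary Clinical Trials} \textbf{58}, 23--33.
\bibitem{Cheung} Cheung, Y. K. (2005). Coherence principles in dose-finding studies. \emph{Biometrika} \textbf{92}, 863--873.
\bibitem{Wages} Wages, N. A., Iasonos, A., O'Quigley, J. and Conaway, M. R. (2020). Coherence principles in interval-based dose finding. \emph{Pharmaceutical Statistics} \textbf{19}, 137--144.
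\bibitem{PLY} Pan, H., Lin, R. and Yuan, Y. (2017). Statistical properties of the keyboard design with extension to drug-combination trials. arXiv:1712.06718.
\bibitem{TITE} Lin, R. and Yuan, Y. (2018). Time-to-event model-assisted designs to accelerate phase I clinical trials. arXiv:1807.08393.
\bibitem{GM} Groeneveld, R. A. and Meeden, G. (1977). The mode, median, and mean inequality. \emph{The American Statistician} \textbf{31}, 120--121.
\bibitem{vanZwet} van Zwet, W. R. (1979). Mean, median, mode II. \emph{Statistica Neerlandica} \textbf{33}, 1--5.
\bibitem{OAH} Oron, A. P., Azriel, D. and Hoff, P. D. (2009). Convergence of nonparametric long-memory phase I designs. arXiv:0908.2616.
\bibitem{ZJ} Zhou, T. and Ji, Y. (2020). Statistical frameworks for oncology dose-finding designs with late-onset toxicities: a review. arXiv:2006.11676.
\bibitem{Feller} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. New York: Wiley.
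\end{thebibliography}

\appendix
\section*{Appendix}

\section{Lemma A: One change of sign}\label{lemma}

The following is the familiar step behind Chebyshev's integral inequality.

\medskip
\textbf{Lemma A.} On an interval containing $t_0$, let $u$ be nonincreasing, and let $f\ge0$ to the left of $t_0$ and $f\le0$ to the right. If $f$ and $uf$ are integrable, then $\int uf\ge u(t_0)\int f$.

\begin{proof}
Integrate $\{u(t)-u(t_0)\}f(t)\ge0$.
\end{proof}

\section{Proof of Theorem 1 -- Coherence}\label{coherence}

\begin{proof}
The substitution $p\mapsto1-p$, $y\mapsto n-y$ exchanges escalation and de-escalation, so we treat only escalation. Let $\hat p\ge a+\eta$. We may assume $a\ge w$, as otherwise there is no key to the left of the target key. Since
\[
(\ln g)'(p)=\frac{n(\hat p-p)}{p(1-p)},
\]
$g$ is strictly increasing on $(0,a]$, and $(a-w,a)$ is the strongest of the keys on the left. So it suffices to prove
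\[
\Delta=\int_a^b g-\int_{a-w}^a g>0 .
\]

\textbf{(i) Margin $w/2$.} Let $m=(a+b)/2$, so that $\hat p\ge m$. The function $u(p)=\frac1p\cdot\frac{b-p}{1-p}$ is positive and nonincreasing on $(a,b)$, as both factors are. By $x-1\ge\ln x$, integration by parts (the boundary terms vanish, also if $b=1$) and Lemma A,
\begin{align*}
\int_a^b\Bigl\{\frac{g(p)}{g(a)}-1\Bigr\}\dd p
&\ge\int_a^b\ln\frac{g(p)}{g(a)}\dd p
=\int_a^b(b-p)(\ln g)'(p)\dd p\\
&\ge n\int_a^b u(p)(m-p)\dd p
\ge n\,u(m)\int_a^b(m-p)\dd p=0 .
\end{align*}
Hence $\int_a^b g\ge w\,g(a)>\int_{a-w}^a g$. This completes the proof for equal tolerances.

\medskip
For the other two margins, put $q=1-a$ and $h(t)=g(a+t)-g(a-t)$, so that $\Delta=\int_0^w h$. For $0\le t<\min(a,q)$, let
\[
L(t)=\ln\frac{g(a+t)}{g(a-t)}=2y\artanh\frac ta-2(n-y)\artanh\frac tq .
\]

\textbf{(ii) Margin $w/10$.} Here $y>na$, $n-y\le n(q-w/10)$ and $q\ge2w$. The series $\artanh x=x+x^3/3+x^5/5+\cdots$ is at least $x$ on $[0,1)$, and at most $x+x^3/3+x^5/\{5(1-x^2)\}\le x+2x^3/5$ on $[0,1/2]$. So for $0<t<w$,
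\[
\frac{L(t)}{2n}>t-\Bigl(q-\frac w{10}\Bigr)\Bigl(\frac tq+\frac{2t^3}{5q^3}\Bigr)
\ge\frac{wt}{10q}-\frac{2t^3}{5q^2}\ge\frac{t(w^2-2t^2)}{10qw}.
\]
Since $h(t)=g(a-t)\{e^{L(t)}-1\}\ge g(a-t)L(t)$, we obtain
\[
\Delta>\frac{n}{5qw}\int_0^w g(a-t)\,t(w^2-2t^2)\dd t\ge0 .
\]
The last step is Lemma A, as $g(a-t)$ decreases in $t$ and $\int_0^w t(w^2-2t^2)\dd t=0$.

\medskip
\textbf{(iii) Margin $1/n$.} We have $L(0)=0$, and $L'(t)$ has the sign of
\[
ya(q^2-t^2)-(n-y)q(a^2-t^2).
\]
This is affine in $t^2$ and equals $aq(y-na)>0$ at $t=0$. If $a\le q$, it is also nonnegative at $t=a$. Then $L>0$ on $(0,a)$ and $\Delta>0$; here only $\hat p>a$ has been used.

If $a>q$, then on $(0,q)$ the function $L$ first increases and then possibly decreases, while $g(a+t)=0$ for $t\ge q$. So there is a $t_0>0$ with $h>0$ on $(0,t_0)$ and $h\le0$ beyond $t_0$. If $t_0\ge w$, we are done. Otherwise Lemma A on $(0,1)$, with $f(t)=t\,h(t)$ and $u(t)=1\{t<w\}/t$, gives
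\[
t_0\Delta\ge\int_0^1 t\,h(t)\dd t=\int_0^1(p-a)g(p)\dd p>0,
\]
because the posterior mean is $(y+1)/(n+2)\ge(na+2)/(n+2)>a$.

\medskip
Finally, suppose $\hat p>\phi=a+\epsilon_1$. The first two items of the theorem follow from $\epsilon_1=w/2$ and $\epsilon_1\ge w/10$, respectively. In the third, either $\hat p\ge\phi+1/n$ and (iii) applies, or $\hat p\ge b$ and (i) applies.
\end{proof}

\section{Proof of Theorem 2 -- Convergence}\label{convergence}

\begin{proof}
Any key can play the role of the target key in Theorem 1(iii). Applying it to the target key and to its left neighbor shows that the design does not de-escalate if $y\le nb-1$, and escalates if $y\le na-1$.

Generate in advance an infinite sequence of cohort outcomes for each dose $d$, to be used in order. If $p_d<b$, the strong law of large numbers gives $y\le nb-1$ for all large $n$, so almost surely there are only finitely many de-escalations from $d$. If $p_d\le a$, then $y-na$, indexed by cohorts, is a random walk with bounded, nonconstant steps of nonpositive mean. Such a walk has lower limit $-\infty$ almost surely \cite[Section XII.2]{Feller}. In that case the design escalates from $d$ infinitely often, provided that $d$ is used infinitely often.

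Suppose that a dose with $p_d\le a$ is used infinitely often. Since some higher dose lies in the target key, $d<J$ and $p_{d+1}<b$. The trial then moves from $d$ to $d+1$ infinitely often but returns only finitely often, which is impossible. By symmetry, no dose with $p_d\ge b$ is used infinitely often. Hence some dose with $a<p_d<b$ is used infinitely often. There are only finitely many de-escalations from it and, by symmetry, only finitely many escalations, so the trial eventually stays there.
\end{proof}

\section{An example of incoherence at tolerance ratio 11}\label{sharp}

Let $s=0.52$ and $\beta=1.044$. For large $n$ take
\[
y=1,\qquad w=s/n,\qquad b=\beta/n,\qquad \epsilon_1=11w/12,\qquad\epsilon_2=w/12 .
\]
The target key is interior because $\beta>2s$, and $\hat p=1/n<\phi$ because $\beta-s/12>1$. As $n\to\infty$, the posterior density of $np$ tends to $xe^{-x}$ uniformly on bounded intervals. The posterior probability of $(b,b+w)$ minus that of the target key therefore tends to
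\begin{align*}
\int_\beta^{\beta+s}xe^{-x}\dd x-\int_{\beta-s}^{\beta}xe^{-x}\dd x
&=2e^{-\beta}\{s\sinh s-(1+\beta)(\cosh s-1)\}\\
&=2e^{-\beta}\sum_{k\ge1}(2k-1-\beta)\frac{s^{2k}}{(2k)!}.
\end{align*}
Only the first term of the series is negative, and the first two add up to
\[
\frac{s^2}{24}\,(1.956\times0.2704-0.528)>0 .
\]
So for large $n$ the target key is not the strongest. Escalation is excluded by Theorem 1(i), because $1>\beta-s/2$. The design thus de-escalates with $\hat p<\phi$. Moving $\phi$ toward $b$, with the same keys and data, gives a violation of \eqref{C} at every ratio $\epsilon_1/\epsilon_2\ge11$.

\end{document}
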